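# Inertial Iterative Algorithms for Split Variational Inclusion and Fixed Point Problems with an Unbounded Operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Filali, Dilshad, Alyasi and Akram approximate the minimum-norm common solution of a split variational inclusion and a nonexpansive fixed point problem in Hilbert spaces, without knowing the norm of the bounded linear operator $B$. We show that $B$ need not be bounded. For consistent problems with $B$ closed and densely defined, we give two explicit inertial algorithms with self-adaptive steps. The first converges strongly if the operators map each member of a nested family of subspaces into the next, and the bounds $L_k$ of $B$ and $B^*$ on these subspaces satisfy Carleman's condition $\sum 1/L_k=\infty$. The second converges strongly without these assumptions, given $B^*$ on a core formed by nested closed subspaces. The limit is the solution of least graph norm. Under a range condition, automatic for the first algorithm when $B$ is bounded, the solution of least norm can be selected instead. Carleman's condition is necessary, in the worst case, for deterministic methods that apply the operators only to linear combinations of earlier results. If also $\sum L_k^{-2}<\infty$, the graph-norm version of the first algorithm attains the optimal residual order for such methods. Finally, no deterministic method that accesses $B$ only through forward evaluations converges on all problems, even with $B$ compact.

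**Keywords:** split variational inclusion; fixed point problem; unbounded operator; inertial algorithms; Carleman condition; strong convergence

**MSC:** 47H05; 47H09; 47J25; 65J15

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set whose image under a linear operator lies in another. Moudafi [2] and Byrne et al. [3] replaced the sets by zero sets of maximal monotone mappings $A_1,A_2$ on Hilbert spaces $X_1,X_2$. This gives the split variational inclusion problem:

$$\text{find } p\in X_1 \text{ such that } 0\in A_1(p)\ \text{ and }\ 0\in A_2(Bp). \tag{1}$$

Write $R_i=(I+\mu_iA_i)^{-1}$, with $\mu_i>0$ fixed. The scheme of [3] is

$$x_{n+1}=R_1\big(x_n-\gamma B^*(I-R_2)Bx_n\big),\qquad 0<\gamma<2/\|B\|^2 .$$

Kazmi and Rizvi [4] required in addition that $p$ be fixed by a nonexpansive mapping $F$. We denote the set of common solutions by $\Omega$. For split feasibility, López et al. [5] introduced steps that are computed from the current residual instead of $\|B\|$. With steps $\sigma_n,\varrho_n$ of this kind, Filali et al. [6] studied

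$$\begin{aligned}
v_n&=x_n+\phi_n(x_n-x_{n-1}), & u_n&=v_n-\sigma_n(I-R_1)v_n,\\
w_n&=u_n-\varrho_nB^*(I-R_2)Bu_n,\quad & x_{n+1}&=(1-\zeta_n-\xi_n)u_n+\zeta_nF(w_n).
\end{aligned} \tag{2}$$

Their main result [6, Theorem 2] states that $x_n\to P_\Omega(0)$ under suitable conditions on the parameters. Related norm-free methods cover demicontractive mappings [7], Banach spaces [8] and composite inclusions [9]. Anchored methods with residual rates are known for Lipschitz monotone operators [10,11].

The norm-free methods avoid the value of $\|B\|$, but their proofs need it to be finite. A self-adaptive step with residual $r$ decreases the squared distance to a solution by an amount of order $\|r\|^4/\|B^*r\|^2$. If $B^*$ has bound $L_n$ on the vectors met at step $n$, this guarantees only $\|r\|^2/L_n^2$. When $\sum L_n^{-2}<\infty$, that estimate does not force the residual to become small. First-order differential operators, for which $L_n\asymp n$, already fall in this range.

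We treat closed, densely defined operators $B$, assuming $\Omega\neq\emptyset$. We replace the extrapolation in (2) by an inertial term that accumulates residuals, and prove the following.

- Algorithm 1 uses the same operators as (2). It converges strongly when the problem has a scale of subspaces (Definition 1) with $\sum1/L_k=\infty$. Algorithm 2 needs no scale and uses $B^*$ on a core. Both select the solution of least graph norm or, under a range condition, $P_\Omega(0)$ (Theorem 1). For bounded $B$, Algorithm 1 reaches the limit of [6] with no further assumption (Corollary 1).
- Algorithm 1 has an explicit residual bound (Theorem 2).
- For the direct methods of Definition 2, the condition $\sum 1/L_k=\infty$ cannot be weakened. When also $\sum L_k^{-2}<\infty$, the residual bound of the graph-norm version has optimal order (Theorem 3).
- Forward evaluations of $B$ alone do not suffice for any deterministic method (Theorem 4).

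The closest work on unbounded operators that we know is that of Caruso and Michelangeli [12], who prove convergence of conjugate gradients for linear equations with quasi-analytic data. The solution of least graph norm could also be approximated by known methods in $X_1\times X_2$. One may project onto the graph of $B$, which requires inverting $I+B^*B$, or describe the graph by countably many hyperplanes and apply [13]. Algorithm 2 is related to the second approach. To our knowledge, the sharp threshold and the optimal rate for the nonlinear problem are new.

Our construction uses the monotone-plus-skew formulation [14], the extragradient step [15], the single evaluation of a cocoercive term [16] and Halpern's anchor [17]. The condition $\sum1/L_k=\infty$ has the form of Carleman's criterion for Jacobi matrices [18], and similar sums occur for accelerated gradient methods with backtracking [19]. Theorem 3 combines the chain argument of [20] with the classical nonuniqueness of closed extensions. Theorem 4 is in the spirit of [21,22].

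Section 2 collects the tools, Section 3 states the algorithms, and Section 4 contains the results and proofs. Section 5 gives examples.

## 2. Preliminaries

Throughout, $X_1,X_2$ are real Hilbert spaces, $A_1,A_2$ are maximal monotone, and $F:X_1\to X_1$ is nonexpansive. The linear operator $B:\operatorname{dom}B\subset X_1\to X_2$ is closed and densely defined, and

$$\Omega=\{p\in\operatorname{dom}B:\ 0\in A_1(p),\ 0\in A_2(Bp),\ Fp=p\}\neq\emptyset .$$

For $z=(x,y)\in Z=X_1\times X_2$, put

$$G_1x=\tfrac13(x-R_1x)+\tfrac13(x-Fx),\qquad G_2y=y-R_2y,\qquad Gz=(G_1x,G_2y),$$

$$Hz=(x-R_1x,\ x-Fx,\ y-R_2y).$$

The *residual* of $x\in\operatorname{dom}B$ is $r(x)=\|H(x,Bx)\|$. It vanishes exactly on $\Omega$.

Let $K(x,y)=Bx-y$, so that $K^*v=(B^*v,-v)$ for $v\in\operatorname{dom}B^*$. The set

$$\widehat\Omega=\{(p,Bp):p\in\Omega\}=\ker K\cap H^{-1}(0)$$

is closed and convex. A *core* for $B^*$ is a subspace $\mathcal D$ that is dense in $\operatorname{dom}B^*$ for the graph norm. Since $B^{**}=B$, a point $z$ lies in $\ker K$ if and only if $\langle z,K^*v\rangle=0$ for all $v$ in a core.

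The mappings $I-R_1$, $I-R_2$ and $(I-F)/2$ are firmly nonexpansive, and convex combinations preserve this property [23]. Hence

$$\langle Gz-Gz',z-z'\rangle\ge\max\Big\{\|Gz-Gz'\|^2,\ \tfrac16\|Hz-Hz'\|^2\Big\}. \tag{3}$$

We also use summation by parts: if $0\le b_1\le\dots\le b_n$, then

$$\Big\|\sum_{k=1}^nb_k(u_{k+1}-u_k)\Big\|\le2b_n\max_{k\le n+1}\|u_k\|. \tag{4}$$

**Definition 1.** *Let $1\le L_1\le L_2\le\cdots$. The problem has an $(L_k)$-scale if there are increasing sequences of linear subspaces $U_k\subset\operatorname{dom}B$ and $V_k\subset\operatorname{dom}B^*$ such that, for all $k\ge1$:*

*(i) $R_1(U_k)$, $F(U_k)$ and $B^*(V_k)$ lie in $U_{k+1}$, while $R_2(V_k)$ and $B(U_k)$ lie in $V_{k+1}$;*

*(ii) $\|Bx\|\le L_k\|x\|$ on $U_k$, and $\|B^*v\|\le L_k\|v\|$ on $V_k$.*

*We write $T_n=\sum_{k=1}^n1/L_k$. Carleman's condition is $T_n\to\infty$.*

If $B$ is bounded, one can take $U_k=X_1$, $V_k=X_2$ and $L_k=\max\{1,\|B\|\}$.

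**Definition 2.** *A direct method is a deterministic procedure that starts from the zero vectors. Each of its calls applies one of $B,B^*,R_1,R_2,F$ to a linear combination of earlier results in the appropriate space. Its choices and outputs may be arbitrary functions of the results obtained so far.*

**Lemma 1.** *Let $\mathcal D$ be a core for $B^*$. Let $z_n=(x_n,y_n)$, with $\{x_n\}$ bounded, satisfy*

$$\langle z_n,K^*v\rangle\to0\quad(v\in\mathcal D),\qquad \limsup_{n\to\infty}\langle Gz,z_n-z\rangle\le0\quad(z\in Z). \tag{5}$$

*Then every weak cluster point of $\{z_n\}$ lies in $\widehat\Omega$. If moreover*

$$X_2=\mathcal D+\mathbb R_+\operatorname{ran}A_2, \tag{6}$$

*then $\{y_n\}$ is bounded. Condition (6) also implies that $\Omega$ is closed.*

**Proof.** A weak cluster point $\bar z$ lies in $\ker K$ and satisfies $\langle Gz,\bar z-z\rangle\le0$ for all $z$. Taking $z=\bar z-sG\bar z$ and letting $s\downarrow0$ gives $G\bar z=0$. Then (3), with $z'\in\widehat\Omega$, gives $H\bar z=0$.

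Assume (6). By the first part of (5), $\langle y_n,v\rangle$ is bounded for $v\in\mathcal D$. By the second part with $z=(p,u)$ and $p\in\Omega$, the sequence $\langle y_n,G_2u\rangle$ is bounded above for each $u\in X_2$. Since $\operatorname{ran}G_2=\mu_2\operatorname{ran}A_2$, it follows that $\langle y_n,v\rangle$ is bounded above for every $v\in X_2$. The uniform boundedness principle shows that $\{y_n\}$ is bounded.

Finally, if $p_n\in\Omega$ and $p_n\to p$, then $(p_n,Bp_n)$ satisfies (5). It therefore has a weak cluster point in $\widehat\Omega$, so $p\in\Omega$. □

Condition (6) holds if $\mathcal D=X_2$. It also holds if $0\in\operatorname{int}\operatorname{ran}A_2$, for example when $A_2$ is the normal cone $N_Q$ of a nonempty bounded closed convex set.

## 3. Inertial Iterative Methods

Both algorithms act on triples $w=(x,y,\lambda)=(z,\lambda)\in Z\times X_2$. Accents and indices on $w$ carry over to its components.

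**Algorithm 1.** *Choose $\theta\in[0,1]$ and $z_1\in U_1\times V_1$, for instance $z_1=0$. Set $\lambda_1=0$, $t_1=1$, and $K_n=K$ for all $n$.*

*Iterative Step: Put $\kappa_n=t_n^{-\theta}$ and*

$$\|w\|_n^2=\|x\|^2+\kappa_n\|y\|^2+\|\lambda\|^2,\qquad S_nw=\big(B^*\lambda,\ -\lambda/\kappa_n,\ -K_nz\big).$$

*Define the step size*

$$h_n=\frac12\min\Big\{\frac{\kappa_n}{t_n},\ \frac{\|S_nw_n\|_n}{\|S_n^2w_n\|_n}\Big\}, \tag{7}$$

*omitting the second entry if $S_n^2w_n=0$. Compute*

$$\begin{aligned}
\tilde w_n&=w_n-h_nS_nw_n,\\
\hat w_n&=w_n-h_nS_n\tilde w_n-t_nh_n\big(G_1\tilde x_n,\ \kappa_n^{-1}G_2\tilde y_n,\ 0\big),\\
w_{n+1}&=(1-\xi_n)\hat w_n,\qquad \xi_n=\frac{h_n}{t_n+h_n},\\
t_{n+1}^3&=t_n^3+a_n,\qquad\qquad a_n=t_n^2h_n .
\end{aligned} \tag{8}$$

**Algorithm 2.** *Let $E_1\subset E_2\subset\cdots$ be closed subspaces of $X_2$ whose union is a core for $B^*$, and let $\Pi_j$ be the orthogonal projection onto $E_j$. Choose $\theta\in[0,1]$ and any $z_1\in Z$, and set $\lambda_1=0$, $t_1=1$.*

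*Iterative Step: Perform the step of Algorithm 1 with $K_n=(K^*\Pi_j)^*$, where $j=\lfloor t_n\rfloor$.*

For both algorithms we use the averages

$$\mathbb E_n[u_k]=\frac1{t_{n+1}^3-1}\sum_{k=1}^na_ku_k,\qquad \bar z_n=(\bar x_n,\bar y_n)=\mathbb E_n[\tilde z_k].$$

**Remark 1.** Since $S_n\tilde w_n=S_nw_n-h_nS_n^2w_n$, a step of Algorithm 1 applies each of $B,B^*$ twice and each of $R_1,R_2,F$ once. There is no line search, and the numbers $L_k$ are not used. With $z_1=0$ it is a direct method. The vector $\lambda_n$ is a weighted sum of past residuals, so $\tilde x_n=x_n-h_nB^*\lambda_n$ is an inertial extrapolation in momentum form.

**Remark 2.** The operator $K^*\Pi_j$ is bounded by the closed graph theorem. If $X_1,X_2$ are separable, finite-dimensional $E_j$ exist for every $B$, because the graph of $B^*$ is separable. For an orthonormal basis $\{v_i\}$ of $E_j$,

$$K_n(x,y)=\sum_i\big(\langle x,B^*v_i\rangle-\langle y,v_i\rangle\big)v_i .$$

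Thus Algorithm 2 then never evaluates $B$.

**Remark 3.** For $0\le u\le\frac12$ we have $1+u/4\le(1+u)^{1/3}\le1+u/3$. Since $h_n/t_n\le\frac12$, this gives

$$h_n/4\le t_{n+1}-t_n\le h_n/3,\qquad t_{n+1}\le 2t_n,\qquad \sum_{k=1}^nh_k\le4t_{n+1}. \tag{9}$$

## 4. Main Results

**Theorem 1.** *Consider either of the following situations.*

*(a) The problem has an $(L_k)$-scale with $\sum1/L_k=\infty$, Algorithm 1 is used, and $\mathcal D=\operatorname{dom}B^*$.*

*(b) Algorithm 2 is used, and $\mathcal D=\bigcup_jE_j$.*

*Then the iteration is well defined, $t_n\to\infty$, and the following hold.*

*(i) If $\theta=0$, then $x_n$ and $\bar x_n$ converge strongly to the minimizer $l$ of $\|p\|^2+\|Bp\|^2$ over $\Omega$, and $y_n\to Bl$. In situation (a), also $B\bar x_n\to Bl$.*

*(ii) If $\theta>0$ and (6) holds, then $x_n$ and $\bar x_n$ converge strongly to $l=P_\Omega(0)$.*

**Proof.** *Step 1: the iteration is well defined and $t_n\to\infty$.* In situation (a), put $W_k=U_k\times V_k\times V_k$. Then $S_n(W_k)\subset W_{k+1}$. By induction, $w_n\in W_{2n-1}$ and $S_nw_n,\tilde w_n\in W_{2n}$, so all expressions are defined. The decomposition

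$$S_nw=(B^*\lambda,0,-Bx)+(0,-\lambda/\kappa_n,y)$$

gives $\|S_nw\|_n\le(L_k+\kappa_n^{-1/2})\|w\|_n$ on $W_k$. Hence $h_n\ge\frac14\min\{t_n^{-1-\theta},1/L_{2n}\}$. By (9),

$$16\,t_{n+1}\ge\sum_{k=1}^n\min\big\{t_{n+1}^{-1-\theta},\ 1/L_{2k}\big\}. \tag{10}$$

Monotonicity of $L_k$ gives

$$\sum_{k=1}^n1/L_{2k}\ge\tfrac12(T_n-1). \tag{11}$$

If $\{t_n\}$ were bounded, the right side of (10) would therefore diverge, which is impossible.

In situation (b), $S_n$ maps $Z\times E_{\lfloor t_n\rfloor}$ into itself, and $w_n$ lies in this space by induction. If $\{t_n\}$ were bounded, these restrictions of $S_n$ would be uniformly bounded. Then $\inf h_n>0$, contrary to (9).

*Step 2: the basic inequality.* Fix $p\in\Omega$ and put

$$z^*=(p,Bp),\qquad w^*=(z^*,0),\qquad D=\|z_1\|+\|z^*\|,\qquad s_n=\|w_n-w^*\|_n^2,$$

$$\Delta_n=\langle G\tilde z_n,\tilde z_n-z^*\rangle,\qquad d_n=\tfrac12\|\tilde w_n-w_n\|_n^2+t_nh_n\Delta_n .$$

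By (3), $\Delta_n\ge\|G\tilde z_n\|^2$. Let $g_n=(G_1\tilde x_n,\kappa_n^{-1}G_2\tilde y_n,0)$. Then

$$\langle g_n,\tilde w_n-w^*\rangle_n=\Delta_n,\qquad \|g_n\|_n^2\le\Delta_n/\kappa_n .$$

In both situations,

$$\langle S_n\tilde w_n,\tilde w_n-w^*\rangle_n=\langle K^*\tilde\lambda_n,\tilde z_n-z^*\rangle-\langle K_n\tilde z_n,\tilde\lambda_n\rangle=0 .$$

We have $\hat w_n-\tilde w_n=h_n^2S_n^2w_n-t_nh_ng_n$. By (7), $\|h_n^2S_n^2w_n\|_n\le\frac12\|\tilde w_n-w_n\|_n$ and $2t_nh_n\le\kappa_n$. Therefore

$$\|\hat w_n-\tilde w_n\|_n^2\le\tfrac12\|\tilde w_n-w_n\|_n^2+2t_n^2h_n^2\Delta_n/\kappa_n\le d_n. \tag{12}$$

It follows that

$$\begin{aligned}
\|\hat w_n-w^*\|_n^2&=s_n-\|w_n-\tilde w_n\|_n^2+\|\hat w_n-\tilde w_n\|_n^2+2\langle\hat w_n-w_n,\tilde w_n-w^*\rangle_n\\
&=s_n-2d_n+\|\hat w_n-\tilde w_n\|_n^2\ \le\ s_n-d_n .
\end{aligned} \tag{13}$$

The norms $\|\cdot\|_n$ are nonincreasing in $n$, and $\|w^*\|_n\le D$. Convexity gives

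$$s_{n+1}\le(1-\xi_n)(s_n-d_n)+\xi_nD^2 . \tag{14}$$

By induction, and then by (12) and (13),

$$d_n\le s_n\le D^2,\qquad \|\tilde w_n-w^*\|_n\le2\sqrt{s_n}\le2D. \tag{15}$$

*Step 3: estimates for the averages.* Write $t=t_{n+1}$ and suppose $t\ge2$, so that $t^3-1\ge\frac78t^3$. By (14), $d_k\le s_k-s_{k+1}+\xi_kD^2$. Multiply by $t_k$ and sum. Using $t_k\xi_k\le h_k$, $0\le s_k\le D^2$ and (9), we get

$$\sum_{k=1}^nt_kd_k\le5D^2t .$$

Since $a_k\Delta_k\le t_kd_k$ and $a_k\le t_k/2$, this yields

$$\mathbb E_n[\Delta_k]\le6D^2/t^2,\qquad \mathbb E_n[d_k]\le3D^2/t^2. \tag{16}$$

Next, $\hat\lambda_k=\lambda_k+h_kK_k\tilde z_k$ and $\hat w_k=(1+h_k/t_k)w_{k+1}$. Thus

$$a_kK_k\tilde z_k=t_k^2(\lambda_{k+1}-\lambda_k)+t_kh_k\lambda_{k+1}.$$

As $\|\lambda_k\|\le D$, (4) and (9) bound the norm of the sum over $k\le n$ by $6Dt^2$. Hence

$$\big\|\mathbb E_n[K_k\tilde z_k]\big\|\le7D/t. \tag{17}$$

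*Step 4: cluster points of the averages.* Let $v\in\mathcal D$. For all but finitely many $k$ we have $\langle K_k\tilde z_k,v\rangle=\langle\tilde z_k,K^*v\rangle$. Since $t_n\to\infty$, (17) gives $\langle\bar z_n,K^*v\rangle\to0$.

For $z\in Z$, monotonicity of $G$ gives

$$\langle Gz,\tilde z_k-z\rangle\le\langle G\tilde z_k,\tilde z_k-z\rangle\le\Delta_k+\sqrt{\Delta_k}\,\|z^*-z\| .$$

Averaging and using (16), we see that $\{\bar z_n\}$ satisfies (5). The sequence $\{\bar x_n\}$ is bounded by (15). The sequence $\{\bar y_n\}$ is bounded by (15) in case (i), and by Lemma 1 in case (ii). By Lemma 1, all weak cluster points of $\{\bar z_n\}$ lie in $\widehat\Omega$.

*Step 5: strong convergence.* The point $l$ exists and is unique, since $\widehat\Omega$ is closed and convex, and so is $\Omega$ in case (ii). Take $p=l$. Expand the square of $w_{k+1}-w^*=(1-\xi_k)(\hat w_k-w^*)-\xi_kw^*$. By (12) and (13),

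$$s_{k+1}\le(1-\xi_k)s_k+\xi_k\Big(2\langle w^*,w^*-\tilde w_k\rangle_k+2D\sqrt{d_k}+3\xi_kD^2\Big).$$

Multiply by $t_{k+1}^3$. Since $t_{k+1}^3(1-\xi_k)=t_k^3$ and $t_{k+1}^3\xi_k=a_k$, the inequalities telescope. By (16) and $\xi_k\to0$,

$$\limsup_{n\to\infty}s_n\le2\limsup_{n\to\infty}\mathbb E_n\big[\langle w^*,w^*-\tilde w_k\rangle_k\big]. \tag{18}$$

In case (i), the average equals $\langle z^*,z^*-\bar z_n\rangle$, where $z^*=P_{\widehat\Omega}(0)$. In case (ii), it equals $\langle l,l-\bar x_n\rangle+o(1)$, because

$$|\kappa_k\langle Bl,Bl-\tilde y_k\rangle|\le2D\sqrt{\kappa_k}\,\|Bl\|\to0 .$$

In both cases, Step 4 and the variational characterization of the projection show that the right side of (18) is nonpositive. Thus $s_n\to0$.

By (15), $x_n,\tilde x_n\to l$, and so $\bar x_n\to l$. If $\theta=0$, likewise $y_n,\bar y_n\to Bl$. In situation (a), (17) reads $\|B\bar x_n-\bar y_n\|\le7D/t_{n+1}$, which gives the last assertion of (i). □

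**Theorem 2.** *In situation (a) of Theorem 1, let $\theta\in[0,1]$, $p\in\Omega$ and $D=\|z_1\|+\|(p,Bp)\|$. There is an absolute constant $C$ such that*

$$r(\bar x_n)\le CD/t_{n+1}\qquad\text{whenever } t_{n+1}\ge2. \tag{19}$$

*If $T_m\le c\,m^{1/(2+\theta)}$ for all $m$, then $t_{n+1}\ge T_n/(33+8c)$, and hence $r(\bar x_n)=O(D/T_n)$. This applies in particular when $\theta=0$ and $\sum L_k^{-2}<\infty$.*

**Proof.** Steps 1–3 above do not use (6), and we keep their notation. Below, $C$ denotes absolute constants. The first two components of (8) give

$$\big(x_k-\hat x_k,\ \kappa_k(y_k-\hat y_k)\big)=h_kK^*\tilde\lambda_k+t_kh_kG\tilde z_k .$$

Multiplying by $t_k$ and summing, we obtain

$$\sum_{k=1}^na_kG\tilde z_k=(q_1,q_2)-K^*q_3, \tag{20}$$

where

$$\begin{aligned}
q_1&=\sum_{k=1}^n\big[t_k(x_k-x_{k+1})-h_kx_{k+1}\big],\\
q_2&=\sum_{k=1}^n\big[t_k^{1-\theta}(y_k-y_{k+1})-h_kt_k^{-\theta}y_{k+1}\big],\qquad q_3=\sum_{k=1}^nt_kh_k\tilde\lambda_k .
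\end{aligned}$$

By (15), $\|x_k\|\le2D$, $\|y_k\|\le2Dt_k^{\theta/2}$ and $\|\tilde\lambda_k\|\le2D$. By (9),

$$\sum_{k=1}^nh_kt_k^{-\theta/2}\le8\int_1^tu^{-\theta/2}\,du\le16\,t^{1-\theta/2}.$$

Together with (4) and (9), these bounds give

$$\|q_1\|\le CDt,\qquad\|q_2\|\le CDt^{1-\theta/2},\qquad\|q_3\|\le CDt^2 .$$

On the other hand, (15) and (17) give

$$\|p-\bar x_n\|\le2D,\qquad\|Bp-\bar y_n\|\le2Dt^{\theta/2},\qquad\|K(z^*-\bar z_n)\|\le7D/t .$$

So the inner product of (20) with $z^*-\bar z_n$ is at most $CD^2t$. Since $\mathbb E_n[\tilde z_k-\bar z_n]=0$, (16) yields

$$\mathbb E_n\big[\langle G\tilde z_k-G\bar z_n,\tilde z_k-\bar z_n\rangle\big]=\mathbb E_n[\Delta_k]+\mathbb E_n\big[\langle G\tilde z_k,z^*-\bar z_n\rangle\big]\le CD^2/t^2 .$$

By (3), both $\mathbb E_n[\|H\tilde z_k-H\bar z_n\|^2]$ and $\mathbb E_n[\|H\tilde z_k\|^2]$ are at most $CD^2/t^2$. Hence $\|H\bar z_n\|\le CD/t$. As $G_2$ is nonexpansive, $r(\bar x_n)\le\|H\bar z_n\|+\|K\bar z_n\|$. This proves (19).

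Let $m$ be the number of indices $k\le n$ with $L_{2k}\le t^{1+\theta}$. These are the first $m$ indices. By (10),

$$m\le16t^{2+\theta},\qquad\sum_{m<k\le n}1/L_{2k}\le16t .$$

The growth hypothesis gives $\sum_{k\le m}1/L_{2k}\le c\,m^{1/(2+\theta)}\le4ct$. Now (11) gives $T_n\le(33+8c)t$. The last assertion follows from $T_m\le\sqrt m\,(\sum L_k^{-2})^{1/2}$. □

For bounded $B$, the constant scale satisfies Carleman's condition and (6) holds with $\mathcal D=X_2$. Using (10) for the rate, we obtain the following corollary of Theorems 1 and 2.

**Corollary 1.** *Let $B$ be bounded and $0<\theta\le1$. For every $z_1\in Z$, Algorithm 1 gives $x_n\to P_\Omega(0)$, $\bar x_n\to P_\Omega(0)$ and $r(\bar x_n)=O(n^{-1/(2+\theta)})$.*

We next show that neither Carleman's condition nor the order $1/T_n$ can be improved.

**Theorem 3.** *Fix $1\le L_1\le L_2\le\cdots$ and a direct method.*

*(i) If $\sum1/L_k<\infty$, there is a problem with an $(L_k)$-scale and a unique solution, to which the outputs of the method do not converge even weakly.*

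*(ii) If $T_n\ge L_1$, there is a problem with an $(L_k)$-scale and a unique solution $p\ne0$ such that the output $x$ after $n$ calls satisfies*

$$r(x)\ge\frac{\|(p,Bp)\|}{6T_n}.$$

**Proof.** Put $m_k=2/L_k$, and let $e_k$ be the unit vectors of $\ell^2$. For a real sequence $x=(x^{(k)})_{k\ge1}$, define

$$\varphi_0(x)=0,\qquad\varphi_k(x)=\frac{x^{(k)}}{\sqrt{m_k}},\qquad(Jx)^{(k)}=\frac{\varphi_k(x)-\varphi_{k-1}(x)}{\sqrt{m_k}} .$$

Let $Y_k=\operatorname{span}\{e_j:j<k\}$. The bidiagonal matrix $J$ and its transpose $J^{\mathsf T}$ map $Y_k$ into $Y_{k+1}$. The entries involved have modulus at most $L_k/2$, so both have norm at most $L_k$ on $Y_k$.

Take $A_1=0$, $F=I$ and $A_2=N_{\{b\}}$, where $b=e_1/\sqrt{m_1}$. Then $R_1=I$, $R_2\equiv b\in Y_2$, and $r(x)=\|Bx-b\|$. The only sequence with $Jx=b$ is $x^\circ=(\sqrt{m_k})_{k\ge1}$.

(i) Here $x^\circ\in\ell^2$. The operator $J$ is closed on $\mathcal J=\{x\in\ell^2:Jx\in\ell^2\}$. The functional

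$$\varphi_\infty(x)=\lim_{k\to\infty}\varphi_k(x)=\langle x^\circ,Jx\rangle$$

is continuous on $\mathcal J$ for the graph norm. Let $X_1=\ell^2\times\mathbb R$ and $X_2=\ell^2$, and define two closed operators by

$$\operatorname{dom}B_\pm=\{(x,\pm\varphi_\infty(x)):x\in\mathcal J\},\qquad B_\pm(x,s)=Jx .$$

The domain of $B_\pm$ contains $(x,0)$ for every finitely supported $x$, and it contains $p_\pm=(x^\circ,\pm1)$. It is therefore dense. For finitely supported $v$ we have $B_\pm^*v=(J^{\mathsf T}v,0)$.

Thus $U_k=Y_k\times\{0\}$ and $V_k=Y_k$ form an $(L_k)$-scale for both problems, and all five operators agree on it. A direct method produces the same outputs for the two problems. Their unique solutions $p_+$ and $p_-$ differ, so the method fails on one of them.

(ii) Let $N=n+1$ and $X_1=X_2=\mathbb R^N$. Put $B_\pm=J_N\operatorname{diag}(1,\dots,1,\pm1)$, where $J_N$ is the leading $N\times N$ block of $J$. The spaces $U_k=V_k=Y_k\cap\mathbb R^N$ form an $(L_k)$-scale.

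The first $n$ calls involve only the first $n$ coordinates, so the output $x$ is the same for both signs. Choose the sign for which $\pm x^{(N)}\le0$. Then

$$\sum_{k=1}^N\sqrt{m_k}\,(b-B_\pm x)^{(k)}=1\mp\frac{x^{(N)}}{\sqrt{m_N}}\ge1 .$$

The Cauchy–Schwarz inequality gives $r(x)\ge(2T_N)^{-1/2}$. The solution satisfies $\|(p,Bp)\|^2=2T_N+L_1/2\le4T_N$. Since $T_N\le2T_n$, the claim follows. □

Algorithm 1 makes seven calls per step, and $T_{7n}\le7T_n$. Hence, under the growth hypothesis of Theorem 2, its worst-case residual has optimal order among direct methods.

Algorithm 2 can be run from values of $B^*$ alone. Our last result shows that values of $B$ alone are not enough.

**Theorem 4.** *Let $X_1=X_2=\ell^2$, $A_1=0$, $F=I$ and $A_2=N_{\{b\}}$, where $\|b\|=1$. Consider a deterministic method that accesses $B$ only by evaluating it at arbitrary, adaptively chosen vectors, finitely many times before each output. There is an injective Hilbert–Schmidt operator $B$ with $b\in\operatorname{ran}B$ for which the outputs do not converge weakly to the solution.*

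**Proof.** Suppose that the method converges for all such $B$. Choose orthonormal vectors $f_{r,i}\perp b$ for $r\ge0$, $i\ge1$, and put $f_{r,0}=b$. The *$r$-th chain* consists of the vectors

$$c_{r,i}=2^{i-r}\big(4^{1-i}f_{r,i-1}-4^{-i}f_{r,i}\big),\qquad i\ge1 .$$

We have $\sum_{r,i}\|c_{r,i}\|^2<\infty$. Call a list $(c_j)_{j\ge1}$ of distinct such vectors *admissible* if it contains one whole chain, say the $\rho$-th, and a finite, possibly empty, initial segment of every other chain.

Consider $\sum\alpha_{r,i}c_{r,i}=\beta b$, where $\alpha\in\ell^2$ vanishes outside an admissible list. Comparing coefficients of $f_{r,i}$ shows that $2^{i-r}\alpha_{r,i}$ is independent of $i$. It is therefore zero for $r\ne\rho$, and the coefficient of $b$ gives $\alpha_{\rho,i}=\beta2^{\rho-i}$. Conversely, these coefficients solve the equation. So an operator that sends an orthonormal basis to the list is injective and Hilbert–Schmidt, and $Bp=b$ has a solution with $\|p\|\ge2^{\rho-1}$.

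Given an admissible list, we construct such an operator while running the method. Suppose orthonormal vectors $u_1,\dots,u_j$ have been chosen, with $Bu_i=c_i$. If the next query lies outside their span, obtain $u_{j+1}$ from it by Gram–Schmidt and set $Bu_{j+1}=c_{j+1}$. Answer the query by linearity. After each query and each output, treat the next standard unit vector in the same way, without reporting the result.

The vectors $u_j$ form an orthonormal basis, and the run is the true run of the method on the resulting operator. Each output depends on only a finite initial segment of the list.

Now build a list in stages $r=1,2,\dots$, starting from the empty list. At stage $r$, append $c_{0,r}$ and then the whole $r$-th chain. This list is admissible. By weak lower semicontinuity of the norm, some output has norm greater than $2^{r-2}$. Cut the list at a finite position beyond $c_{0,r}$ and beyond the segment on which that output depends.

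The final list contains all of chain $0$ and finite initial segments of the other chains, so it is admissible. Its outputs are unbounded, which contradicts weak convergence. □

## 5. Examples

**Example 1.** Let $X_1=X_2=L^2(\mathbb R/2\pi\mathbb Z)$, and let $Bx=x'$ on the Sobolev space $H^1$. Let $a,g,q$ be trigonometric polynomials of degree at most $d$, where $d\ge1$ and $|a|\le1$. Let $A_1$ be the normal cone of the set of functions with nonnegative sine and cosine coefficients. Let $A_2=N_Q$ for a closed ball $Q$ centred at $q$. Finally, let

$$Fx=x-aP(ax-g),$$

where $P$ is the orthogonal projection onto the even functions. The mapping $F$ is nonexpansive because $0\le aPa\le I$.

The trigonometric polynomials of degree at most $2dk$ form a scale with $L_k=2dk$. Thus $\sum1/L_k=\infty$ and $\sum L_k^{-2}<\infty$. Condition (6) holds because $Q$ is bounded. If the problem is consistent, Algorithm 1 with $\theta>0$ converges strongly to its solution of least $L^2$ norm, and $r(\bar x_n)=O(1/\log n)$.

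**Example 2.** In Example 1, take instead $Q=\{y:|y|\le1\text{ a.e.}\}$, which imposes $|x'|\le1$. The projection onto $Q$ does not preserve trigonometric polynomials. Algorithm 2 applies, with $E_j$ the trigonometric polynomials of degree at most $j$. For a consistent problem and $\theta>0$, it converges strongly to the solution of least $L^2$ norm.

**Example 3.** Some condition such as (6) is needed to select $P_\Omega(0)$. Let $B$ be unbounded and choose a unit vector $a\notin\operatorname{dom}B$. Take $A_2=0$, $F=I$ and $A_1=N_M$, where $M=\{x:\langle a,x\rangle=1\}$. Then $\Omega=M\cap\operatorname{dom}B$ is dense in $M$ and does not contain $a$, so it has no element of least norm. The solution of least graph norm still exists.

## 6. Conclusions

Consistent split variational inclusion and fixed point problems can be solved by explicit, strongly convergent, self-adaptive iterations when the linear operator is only closed and densely defined, given either a suitable scale or a core for the adjoint. For problems with a scale, Carleman's condition is the exact worst-case threshold for direct methods. Under the growth hypothesis of Theorem 2, the residual order $1/T_n$ is attained and is optimal for those methods. These results concern Algorithms 1 and 2; we make no claim that scheme (2) itself converges for unbounded operators.
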